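# Asymptotic Expansions in the Inhomogeneous Allocation of Particles by Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Sets of particles are placed in cells independently, with no two particles of a set in the same cell. Each set has its own size and its own cell weights, and a placement has probability proportional to the product of the weights of the cells it uses. For the number of empty cells, and for the number of cells with at most $r$ particles ($r$ fixed), we prove the Edgeworth expansion of any length in the local limit theorem. The remainder bound depends on the scheme only through the variance. No condition is imposed on the numbers of cells and sets, the sizes or the weights. For the number of cells with exactly $r$ particles, the expansion holds with one more remainder term, which accounts for parity. All these counts satisfy a Berry–Esseen bound $C_r/\sigma$, where $\sigma^2$ is the variance.

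## 1. Introduction.

Limit theorems for occupancy counts are usually proved separately in different zones of the parameters, see Kolchin et al. (1978). A more satisfactory theorem has a remainder governed by the variance alone, and so covers all zones at once. We prove theorems of this kind for the following model.

There are $N$ cells and $s$ sets of particles. Set $l$ has $n_l$ particles and weights $w_{l1},\dots,w_{lN}\ge 0$, at least $n_l$ of them positive. We suppose that

- the particles of set $l$ occupy a subset $S_l$ of $n_l$ different cells;
- $S_1,\dots,S_s$ are independent;
- $P\{S_l=S\}$ is proportional to $\prod_{m\in S}w_{lm}$ for $|S|=n_l$.

Equal weights give the equiprobable allocation by sets. If all $n_l=1$, we get independent particles, each with an arbitrary distribution of its own.

Let $X_m$ be the number of particles in cell $m$. Fix an integer $R\ge1$. We study the decomposable statistic

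$$W=\sum_{m=1}^N h_m(X_m),\qquad \sigma^2=\operatorname{Var}W, \tag{1.1}$$

where the real functions $h_m$ satisfy

$$|h_m(k)|\le R\ \text{ for all } k,\qquad h_m(k)=0\ \text{ for } k\ge R. \tag{1.2}$$

The main examples, with $R=r+1$, are the number $\mu_r$ of cells with exactly $r$ particles and $\mu_{\le r}=\mu_0+\dots+\mu_r$.

For equal weights, Vatutin and Mikhailov (1982) showed that the generating function of $\mu_0$ has only real zeros. Mirakhmedov and Mirakhmedov (2009) combined this property with Bartlett's formula to obtain a local Edgeworth expansion for $\mu_0$. They remarked that the terms can be constructed formally for other statistics. For identically distributed single particles, Hwang and Janson (2008) proved the local limit theorem for the number of occupied cells whenever its variance tends to infinity. Barbour (2009) and Barbour and Gnedin (2009) gave first order approximations for $\mu_r$ in that scheme. Expansions in generalized urn models were developed by Mirakhmedov et al. (2014). For particles with different distributions, Mikhailov (1989), Mirakhmedov (1990) and D'yakonova and Mikhailov (1991) gave sufficient conditions for normality and, in the second paper, for expansions. To our knowledge, even the central limit theorem under the single condition $\sigma\to\infty$ is new for the general model.

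The two methods of the equiprobable case do not carry over. Bartlett's integral has dimension $s$, which is unrestricted here, and the zeros need not be real. For example, let each of three particles choose with equal probabilities between a private cell and one common cell. Then $Ez^{\mu_0}=z(z^2+3z+4)/8$.

We replace real zeros by a zero-free disc that does not depend on the scheme. Such discs are known to give normal approximations, see Lebowitz et al. (2016) and Michelen and Sahasrabudhe (2019), but in general with a logarithm of the size of the system in the bound. To remove it, we match two independent copies of the allocation, which turns the scheme into a randomly oriented graph. The same graph controls the characteristic function away from the origin.

Section 2 establishes the zero-free region, and Section 3 studies the graph. In Section 4 we bound every cumulant of $W$ of order at least two by a multiple of the variance and expand the characteristic function. The local limit theorem is in Section 5.

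Throughout, $C$ and $c$ denote positive constants that depend only on $R$ and may change from line to line. A constant $C_q$ may also depend on $q$.

## 2. Zeros of the generating function.

A polynomial is called *stable* if it does not vanish when all its variables lie in the open upper half-plane. Elementary symmetric polynomials are stable. Products, partial derivatives and nonnegative rescalings of the variables give stable polynomials or zero, see Choe et al. (2004). Hence in our scheme $f(x)=E\prod_m x_m^{X_m}$ is a homogeneous stable polynomial.

**Theorem 1.** Let $(X_1,\dots,X_N)$ be any random vector whose generating function $f$ is a homogeneous stable polynomial. If the complex numbers $b_m(k)$ satisfy

$$\sum_{k\ge0}4^k|b_m(k)-1|\le 4^{-5},\qquad m=1,\dots,N, \tag{2.1}$$

then $E\prod_m b_m(X_m)\neq0$.

**Proof.** We eliminate the variables one at a time, as Lieb and Sokal (1981) do. Following an idea used throughout Barvinok (2016), we carry a bound on the arguments of certain ratios through the induction. Put $\Sigma=\{x\ne0:|\arg x|<\pi/4\}$, and let $\bar\Sigma$ be its closure.

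**Lemma 1.** Let $g\not\equiv0$ and $u=\sum u_kx^k$ be polynomials with $\deg u\le\deg g$. Suppose that for every $j\le\deg g$, everywhere in $\Sigma$,

$$g^{(j)}\ne0,\qquad g^{(j+1)}/g^{(j)}\in\bar\Sigma,\qquad \operatorname{Re}\big(u^{(j)}/g^{(j)}\big)\ge0 .$$

Then $|u_k|\le4^{k+4}|u(1)|$ for all $k$.

**Proof.** Suppose $u^{(j)}\not\equiv0$. The function $\rho=u^{(j)}/g^{(j)}$ has no zeros in $\Sigma$, by the open mapping theorem. The map $x\mapsto x^2$ sends $\Sigma$ onto the right half-plane, so the Schwarz–Pick lemma gives $|\rho'(x)/\rho(x)|\le2/x$ for $x>0$. Since

$$\frac{u^{(j+1)}}{u^{(j)}}=\frac{g^{(j+1)}}{g^{(j)}}+\frac{\rho'}{\rho}$$

and $\operatorname{Re}z\ge|z|/\sqrt2$ on $\bar\Sigma$, we obtain

$$\operatorname{Re}\frac{u^{(j+1)}(x)}{u^{(j)}(x)}\ge\frac1{\sqrt2}\left|\frac{u^{(j+1)}(x)}{u^{(j)}(x)}\right|-\frac4x .$$

Thus $B_j(x)=x^4|u^{(j)}(x)|$ satisfies $B_j'\ge B_{j+1}/\sqrt2$. This also holds if $u^{(j)}\equiv0$. Consequently

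$$\sum_j\frac{B_j(x)}{j!}\Big(\frac{1-x}{\sqrt2}\Big)^j$$

is nondecreasing on $(0,1]$. Compare $x=1/4$ with $x=1$, noting that $3/(4\sqrt2)>1/2$. Taylor's formula gives $|u(z)|\le4^4|u(1)|$ for $|z-1/4|\le1/2$. Cauchy's inequality on $|z|=1/4$ proves the lemma. ∎

Call a polynomial $F$ in $n$ variables *admissible* if each of its derivatives $H=\partial^\alpha F$, including $F$ itself, either is identically zero or satisfies

$$H\ne0,\qquad \partial_iH/H\in\bar\Sigma\quad(1\le i\le n)\qquad\text{on }\Sigma^n. \tag{2.2}$$

The polynomial $f$ is admissible. Indeed, a nonzero derivative $H$ is homogeneous and stable. So it does not vanish when all variables lie in one open half-plane whose boundary passes through $0$. If all variables except $x_i$ are fixed in $\Sigma$, its zeros in $x_i$ therefore have the form $-z$ with $z\in\bar\Sigma$. Hence $\partial_iH/H=\sum(x_i+z)^{-1}\in\bar\Sigma$.

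Let $b(k)$ satisfy (2.1), and let $\ell$ be the linear functional with $\ell(x^k)=b(k)$. Let $F(x,y)$ be a nonzero admissible polynomial, where $y$ denotes the variables other than $x$. We claim that $\ell F$, a polynomial in $y$, is nonzero and admissible. Since $\ell$ commutes with derivatives in $y$, it suffices to check (2.2) for $H=\ell F$.

Fix $y\in\Sigma^{n-1}$ and put $g=F(\cdot,y)$. Lemma 1 with $u=g$ gives $\ell g=g(1)(1+\theta_1)$ with $|\theta_1|\le1/4$. So $\ell g\ne0$. Next, for $\omega=e^{\pm i\pi/4}$ and any variable $y_j$, put

$$u=\omega\,\partial_{y_j}F(\cdot,y)-i\beta g,$$

with the real number $\beta$ chosen so that $a=u(1)/g(1)$ is real. Admissibility shows that $a\ge0$ and that Lemma 1 applies. Therefore

$$\frac{\ell u}{\ell g}=a\,\frac{1+\theta_2}{1+\theta_1},\qquad|\theta_2|\le\frac14 .$$

This number has nonnegative real part. Thus $\operatorname{Re}(\omega\,\partial_{y_j}\ell F/\ell F)\ge0$ for both values of $\omega$, which proves the claim.

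Applying the claim to all $N$ variables of $f$ leaves the nonzero constant $E\prod_m b_m(X_m)$. Theorem 1 is proved. ∎

In particular, (1.2) implies

$$Ee^{\zeta W}\ne0\qquad\text{for complex }|\zeta|\le c. \tag{2.3}$$

## 3. Two copies of the allocation.

Write the allocation as an array $\eta_{lm}=\mathbb 1\{m\in S_l\}$, with a row for each set and a column for each cell. Each row is a vector of independent Bernoulli variables conditioned on their sum. We use four known facts.

**(a)** Each row is negatively associated, and so is $(X_1,\dots,X_N)$. In particular, $E\prod f_i\le\prod Ef_i$ for nonnegative functions of disjoint groups of coordinates that are all nondecreasing or all nonincreasing (Joag-Dev and Proschan (1983)).

**(b)** Two sets with the same weights and different sizes can be coupled so that the larger contains the smaller. This is the coupling form of the monotonicity theorem of Efron (1965).

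**(c)** If each of finitely many independent variables enters at most two of the functions $f_i\ge0$, then $E\prod f_i\le\prod(Ef_i^2)^{1/2}$ (Finner (1992)).

**(d)** If $K$ is analytic for $|\zeta|<\rho$, with $K(0)=0$ and $\operatorname{Re}K\le A$, then its $j$-th Taylor coefficient has modulus at most $2A\rho^{-j}$ (Carathéodory's inequality).

**Lemma 2.** If $f_m\ge0$ is a function of column $m$, then $E\prod_mf_m\le\prod_m(Ef_m^2)^{1/2}$.

**Proof.** For one row, each $f_m$ is a function of one binary variable and so is monotone. Separate the nondecreasing factors from the others by the Cauchy–Schwarz inequality, and apply (a). For several rows, integrate them out one at a time. ∎

Consequently, if $U_m$ is a function of column $m$ and $|U_m|\le C$, then

$$\log E\exp\Big\{x\sum_m(U_m-EU_m)\Big\}\le Cx^2\sum_mEU_m^2,\qquad|x|\le2. \tag{3.1}$$

Take an independent copy of the allocation, and mark its quantities by primes. For each $l$, choose a uniform random bijection between $S_l\setminus S_l'$ and $S_l'\setminus S_l$. Regard the matched pairs as edges of a multigraph on the cells. Let $G$ record the sets $S_l\cap S_l'$ and the unoriented edges, each labelled by its set. Orient each edge towards its end in $S_l$.

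Reversing an edge does not change $\prod_{m\in S_l}w_{lm}\prod_{m\in S_l'}w_{lm}$ or the number of possible bijections. Hence, **given $G$, the edges are oriented independently and uniformly.** We write $P_G$ and $E_G$ for this conditional law. Under it each edge is a single particle choosing between two cells, so (a) and Lemma 2 still apply.

Let $d_v$ be the degree of cell $v$, let $Y_v$ be its indegree, and put $a_v=\#\{l:v\in S_l\cap S_l'\}$. Then

$$X_v=a_v+Y_v,\qquad X_v'=a_v+d_v-Y_v .$$

We shall use the elementary bound

$$P\{\operatorname{Bin}(d,1/2)<R\}\le Ce^{-d/2}. \tag{3.2}$$

Call $v$ *light* if $X_v+X_v'=2a_v+d_v\le4R$, and *heavy* otherwise. Put $W_0=\sum_{v\text{ light}}h_v(X_v)$. Let $c_e$ be the largest absolute change of $W_0$ caused by reversing the edge $e$, over all orientations of $G$. Define

$$V=V_1+V_2,\qquad V_1=\sum_ec_e^2,\qquad V_2=\sum_{v\text{ heavy}}E_Gh_v(X_v)^2 .$$

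The next two lemmas show that $V$ measures the conditional fluctuations of $W$.

**Lemma 3.** For $|\zeta|\le c$, the function $Z(\zeta)=E_Ge^{\zeta(W-W')}$ has no zeros, and $|\log Z(\zeta)|\le C|\zeta|^2V$. In particular,

$$E_Ge^{i\tau(W-W')}\ge e^{-C\tau^2V}\qquad\text{for real }|\tau|\le c. \tag{3.3}$$

**Proof.** Put $U_v=h_v(X_v)-h_v(X_v')$ and $f_v=e^{\zeta U_v}-1$. For $|\zeta|\le1$, (3.2) gives $\|f_v\|_2\le C|\zeta|e^{-d_v/4}$. Expand

$$Z=\sum_Az(A),\qquad z(A)=E_G\prod_{v\in A}f_v ,$$

over sets $A$ of cells. The weight $z(A)$ factorizes over the connected components of $A$, and $|z(A)|\le\prod_{v\in A}\|f_v\|_2$ by (c).

By the theorem of Kotecký and Preiss (1986), $Z\ne0$ if there is a function $\alpha\ge0$ such that, for every connected $A$,

$$\sum_{A'}|z(A')|e^{\alpha(A')}\le\alpha(A).$$

Here $A'$ runs over the connected sets that meet $A$ or are adjacent to it. Take $\alpha(A)=\sum_{v\in A}(d_v+1)/8$ and put $\beta_v=\|f_v\|_2e^{(d_v+1)/8}$. It suffices that, for each cell $u$, the sum of $\prod_{v\in A'}\beta_v$ over connected $A'\ni u$ is at most $1/8$.

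We prove this by induction on the largest size allowed for $A'$. Deleting $u$ leaves smaller connected sets, each containing its own neighbour of $u$. So the sum is at most $\beta_u(9/8)^{d_u}\le C|\zeta|$, which is at most $1/8$ for small $|\zeta|$.

For real $|x|\le1$ we have $\log Z(x)\le CV$. To see this, separate $W_0-W_0'$ from $\sum_{v\text{ heavy}}U_v$ by the Cauchy–Schwarz inequality. Both have conditional mean zero. The first has $\log E_Ge^{x(W_0-W_0')}\le x^2V_1/2$ by the bounded differences inequality (McDiarmid (1989)). The second is covered by (3.1).

Now $\operatorname{Re}\log Z(\zeta)\le\log Z(\operatorname{Re}\zeta)$, and $Z$ is even. So (d) gives the stated bound in a smaller disc. Finally, $Z(i\tau)$ is real and nonzero, hence positive by continuity. ∎

Put $\delta_v(k)=h_v(k+1)-h_v(k)$, which vanishes for $k\ge R$. For an edge $e=uv$, let $X_v^e$ be the number of particles in $v$ apart from that of $e$. Moving this particle from $u$ to $v$ changes $W$ by

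$$\gamma_e=\delta_v(X_v^e)-\delta_u(X_u^e).$$

**Lemma 4.** For every $G$ there are a set of edges $F$ and a subset $F^*\subset F$, determined by the orientations outside $F$, with the following properties.

1. Each end of an edge of $F^*$ either lies on no other edge of $F$, or holds at least $R$ particles apart from those of $F$.
2. The sum $T=\sum_{e\in F^*}\gamma_e^2$ satisfies $E_Ge^{-\varepsilon T}\le e^{-c\varepsilon V}$ for $0\le\varepsilon\le1/(64R^2)$.

**Proof.** Let $D\ge4R$ be a constant, to be fixed at the end. A *switch* consists of an edge $e=uv$ with *owner* $v$ and *partner* $u$, a number $g\in(0,4R]$ and an event $I$. It must be of one of two kinds.

- *Private:* $d_u\le D$, the event $I$ depends only on the edges other than $e$ at $u$ and $v$, and $|\gamma_e|\ge g$ on $I$.
- *Shared:* $d_u>D$, $I=\{X_v^e=k\}$ and $g=|\delta_v(k)|$, where

$$P_G\{X_v^e\le k\}\le2^{4R}P_G\{X_v^e=k\}. \tag{3.4}$$

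The *value* of the switch is $g^2P_G(I)$.

*Step 1. There are switches of total value at least $cV$, with at most $4R$ for each owner.*

An edge with two light ends and $c_e>0$ gives a private switch with $g=c_e$ and $P_G(I)\ge2^{-8R}$.

If $v$ is light, $u$ is heavy and $c_e>0$, choose an attainable value $k$ of $X_v^e$ with $|\delta_v(k)|=c_e$. Then $P_G\{X_v^e=k\}\ge2^{-4R}$, so (3.4) holds.

If $v$ is heavy and $E_Gh_v(X_v)^2>0$, then $a_v<R$ and $d_v>2R+2$. Take any one edge $e=uv$. The probabilities $P_G\{X_v^e=k\}$ are nondecreasing for $k<R$, so (3.4) holds for these $k$. Since $h_v(j)=-\sum_{k\ge j}\delta_v(k)$,

$$E_Gh_v(X_v)^2\le R^2\sum_{k<R}\delta_v(k)^2P_G\{X_v^e=k\}.$$

Choose $k$ giving the largest term.

In the last two cases we turn $(e,v,k)$ into a switch as follows.

- If $d_u>D$, use the shared switch.
- If $u$ is heavy and $d_u\le D$, let $I$ require that $X_v^e=k$ and that all edges at $u$ not incident with $v$ point to $u$. The second requirement costs a factor of at least $2^{-D}$. On $I$ we have $X_u^e\ge a_u+d_u-1-k\ge R$, because $a_u+d_u>2R$. So we may take $g=|\delta_v(k)|$.
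- If $u$ is light, then $v$ is heavy and $|\delta_u(X_u^e)|\le c_e$. When $|\delta_v(k)|>2c_e$, take $I=\{X_v^e=k\}$ and $g=|\delta_v(k)|/2$. Otherwise $E_Gh_v(X_v)^2\le Cc_e^2$, and $v$ needs no switch.

*Step 2. Selection.* Keep the most valuable switch of each owner. Then keep the most valuable switch of each partner of degree at most $D$. For each partner of larger degree, keep the more valuable half of its switches, rounded up. Finally, colour the cells red and blue, and keep the switches with red owner and blue partner. Some colouring retains at least a quarter of the value.

The remaining switches have total value $\Omega\ge cV$. Let $F$ be the set of their edges. Each owner and each private partner lies on exactly one edge of $F$. A shared partner $u$ lies on at least $\lfloor d_u/2\rfloor$ edges outside $F$.

Let $L_u$ be the event that $u$ has fewer than $R$ particles apart from those of $F$. Put an edge of $F$ into $F^*$ if its event $I$ occurs and, for a shared switch, $L_u$ does not. Property 1 holds.

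*Step 3. The exponential bound.* We have $T\ge T_1-T_2$, where

$$T_1=\sum g^2\mathbb 1_I,\qquad T_2=\sum_{u\text{ shared}}\mathbb 1_{L_u}M_u,\qquad M_u=\sum g^2\mathbb 1\{X_v^e\le k\}.$$

The last sum is over the switches with partner $u$. Let $\Omega_u$ be their total value.

Each edge enters at most two of the events $I$. Since $4\varepsilon g^2\le1$, (c) gives $E_Ge^{-2\varepsilon T_1}\le e^{-\varepsilon\Omega}$.

The variables $\mathbb 1_{L_u}$ and $M_u$, for all $u$, are nonincreasing functions of disjoint groups of the cell counts apart from $F$. Also $2\varepsilon M_u\le d_u/8$. By (3.2) and (3.4), $P_G(L_u)\le Ce^{-d_u/4}$ and $E_GM_u\le2^{4R}\Omega_u$. Using (a) and $e^y-1\le ye^y$, we get

$$E_Ge^{2\varepsilon T_2}\le\prod_u\Big(1+P_G(L_u)\,E_G\big(e^{2\varepsilon M_u}-1\big)\Big)\le\exp\big\{Ce^{-D/8}\varepsilon\Omega\big\},$$

where $C$ does not depend on $D$. Fix $D$ so that $Ce^{-D/8}\le1/2$. The Cauchy–Schwarz inequality now gives $E_Ge^{-\varepsilon T}\le e^{-\varepsilon\Omega/4}$. ∎

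Condition on $G$, on $F^*$ and on all orientations outside $F^*$. By property 1, the numbers $\gamma_e$ for $e\in F^*$ are then fixed, and

$$W=\text{const}+\sum_{e\in F^*}\gamma_e\xi_e \tag{3.5}$$

with independent Bernoulli$(1/2)$ variables $\xi_e$. Under this same conditioning, every other statistic satisfying (1.2) has the form (3.5) with its own coefficients.

Letting $\varepsilon\to0$ in property 2 gives $E_GT\ge cV$. By (3.5), $\sigma^2\ge ET/4$. Therefore

$$EV\le C\sigma^2. \tag{3.6}$$

## 4. Asymptotic expansion of the characteristic function of $W$.

Let $\kappa_j$ be the cumulants of $W$, and put $\varphi(t)=Ee^{it(W-EW)}$. For $\sigma>0$ define polynomials $P_\nu$ by

$$\exp\Big\{\sum_{j\ge3}\frac{\kappa_j}{j!\,\sigma^2}\,y^jz^{j-2}\Big\}=\sum_{\nu\ge0}P_\nu(y)z^\nu . \tag{4.1}$$

**Theorem 2.** Let (1.2) hold. Then

$$|\kappa_j|\le C^jj!\,\sigma^2,\qquad j\ge2. \tag{4.2}$$

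If $\sigma>0$, then for every integer $q\ge1$ and all $|t|\le c\sigma$,

$$\Big|\varphi(t/\sigma)-e^{-t^2/2}\sum_{\nu<q}\sigma^{-\nu}P_\nu(it)\Big|\le C_q\Big(\frac{|t|}{\sigma}\Big)^qe^{-t^2/4}. \tag{4.3}$$

Esseen's smoothing inequality and (4.3) with $q=1$ give

**Corollary 1.** If (1.2) holds and $\sigma>0$, the Kolmogorov distance between $(W-EW)/\sigma$ and the standard normal law is at most $C/\sigma$.

For fixed $R$, an integer-valued $W$ is therefore asymptotically normal if and only if $\sigma\to\infty$. The necessity is immediate from the lattice structure.

**Proof of Theorem 2.** We need an exponential moment of $V$. The differential inequality used to obtain it comes from the size-bias method of Ghosh and Goldstein (2011).

**Lemma 5.** Suppose that $h_m\equiv0$ whenever $EX_m>8R$. Then $\log Ee^{V/2}\le C\,EV$.

**Proof.** We work with the array of both copies, which has $2s$ rows. The variable $V_2$ is a sum of bounded nonnegative functions of its columns. So (3.1) gives $\log Ee^{V_2}\le C\,EV_2$. By the Cauchy–Schwarz inequality and integration in $\lambda$, it remains to prove

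$$E\big[V_1e^{\lambda V_1}\big]\le C\,EV_1\,Ee^{\lambda V_1},\qquad0\le\lambda\le1. \tag{4.4}$$

Call a positive function of the array *regular* if its logarithm is $C$-Lipschitz in the Hamming distance. Let $B$ and $B'$ be events of positive probability that prescribe the entries in the same set of positions, with $j$ and $j'$ ones respectively. Given either event, the remaining parts of the rows are independent weighted sets of reduced sizes. By (b), the two conditional arrays can be coupled at distance at most $2(j+j')$. So for regular $\Psi$,

$$E[\Psi\mid B]\le e^{C(j+j')}E[\Psi\mid B']. \tag{4.5}$$

We claim that $\Phi=E[e^{\lambda V_1}\mid\text{array}]$ is regular. The number $c_e$ depends only on which ends of $e$ are light, on $(a_v,d_v)$ at those ends, and on the multiplicity of $e$ if both are light. Hence adding or deleting an edge, or changing one $a_v$ by one, changes $V_1$ by at most $C$.

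In a uniform bijection, delete a specified point on each side and join their former partners, unless they were matched to each other. The result is a uniform bijection of the smaller sets, and at most three edges have changed. For two arrays at distance $j$, at most $Cj$ such deletions reduce their bijections to the same sets. Coupling the reduced bijections to be equal proves the claim. The same operation shows that prescribing at most $4R$ edges changes $E[e^{\lambda V_1}\mid\text{array}]$ by a bounded factor.

An edge with $c_e>0$ has a light end $v$ with $h_v\not\equiv0$. For each triple $(l,v,u)$ with $h_v\not\equiv0$, consider the event that $v$ is light and set $l$ produces the edge $e=uv$. Partition this event according to

- the whole column $v$ and the other ends of all edges at $v$;
- if $h_u\not\equiv0$, the entries of column $u$, read in a fixed order until $4R+1$ ones have appeared or the column ends.

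On each piece $A$, the number $c_e^2$ is a constant $y_A$. Summing over all triples and pieces,

$$V_1\le\sum_Ay_A\mathbb 1_A\le2V_1. \tag{4.6}$$

A piece $A$ of positive probability has the form $B\cap\{\text{the prescribed edges are present}\}$. Here $B$ prescribes the entries in a set $J$ of positions, including those at the ends of these edges. It prescribes at most $C$ ones. By the hypothesis of the lemma, the unconditional expected number of ones in $J$ is also at most $C$. Markov's inequality and (4.5) therefore give

$$E[\Phi\mid B]\le C\,E\Phi. \tag{4.7}$$

The prescribed edges come from distinct sets $l\in\Lambda$, with $|\Lambda|\le4R$. Put $D_l=|S_l\setminus S_l'|$. Given an array in $B$, these edges are present with probability $\prod_{l\in\Lambda}D_l^{-1}$. Independence of the rows and Jensen's inequality give

$$P(A)\ge P(B)\prod_{l\in\Lambda}E[D_l\mid B]^{-1}. \tag{4.8}$$

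Each $D_l$ is a sum of indicators of events prescribing two entries. Applying (4.5) under the law conditioned on $B$, we obtain

$$E[\Psi D_l\mid B]\ge c\,E[\Psi\mid B]\,E[D_l\mid B]$$

for every $\Psi$ regular on $B$. The function $\Phi\prod_{l\in\Lambda}D_l^{-1}$ is regular on $B$, since $D_l\ge1$ there. Removing its factors $D_l^{-1}$ one at a time gives

$$E\big[e^{\lambda V_1}\mathbb 1_A\big]\le CP(B)\,E\Big[\Phi\prod_{l\in\Lambda}D_l^{-1}\Bigm|B\Big]\le CP(B)\,E[\Phi\mid B]\prod_{l\in\Lambda}E[D_l\mid B]^{-1}.$$

By (4.7) and (4.8), this is at most $CP(A)\,Ee^{\lambda V_1}$. Now (4.6) yields (4.4). ∎

We return to a general $W$. Write $W=W^{(1)}+W^{(2)}$, where $W^{(2)}$ collects the cells with $EX_m>8R$. For such a cell, Chebyshev's inequality gives $P\{X_m'>4R\}\ge1/2$. Since $X_m'$ is independent of $X_m$, (3.6) implies

$$\sum_{m:\,EX_m>8R}Eh_m(X_m)^2\le2EV_2\le C\sigma^2 .$$

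By (3.1), $\log Ee^{x(W^{(2)}-EW^{(2)})}\le Cx^2\sigma^2$ for $|x|\le2$. In particular, $W^{(2)}$ and hence $W^{(1)}$ have variance at most $C\sigma^2$.

Let $V^{(1)}$ be the variable $V$ formed for $W^{(1)}$. Jensen's inequality, Lemma 3, Lemma 5 and (3.6) give, for real $|x|\le c$,

$$Ee^{x(W^{(1)}-EW^{(1)})}\le Ee^{x(W^{(1)}-W^{(1)\prime})}\le Ee^{V^{(1)}/2}\le e^{C\sigma^2}.$$

By the Cauchy–Schwarz inequality, $K(\zeta)=\log Ee^{\zeta(W-EW)}$ is at most $C\sigma^2$ for real $|\zeta|\le c$. By (2.3), $K$ is analytic in a disc of radius $c$, and there $\operatorname{Re}K(\zeta)\le K(\operatorname{Re}\zeta)$. So (d) proves (4.2).

Put $y=it$ in (4.1). By (4.2), its left side is analytic in $z$ and bounded by $e^{t^2/4}$ for $|z|\le c/|t|$. At $z=1/\sigma$ it equals $e^{t^2/2}\varphi(t/\sigma)$. Cauchy's estimate of the Taylor remainder gives (4.3), after $c$ is halved. Theorem 2 is proved. ∎

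The last argument also shows that

$$|\varphi(\tau)|\le e^{-\sigma^2\tau^2/4},\qquad|\tau|\le c. \tag{4.9}$$

## 5. Asymptotic expansion in the local limit theorem for $W$.

Now let all $h_m$ be integer-valued. Obtain $Q_\nu(x)$ from $P_\nu(y)$ by replacing each $y^j$ with the Hermite polynomial $H_j(x)=(-1)^je^{x^2/2}(d/dx)^je^{-x^2/2}$. Thus

$$Q_0=1,\qquad Q_1=\frac{\kappa_3}{6\sigma^2}H_3,\qquad Q_2=\frac{\kappa_4}{24\sigma^2}H_4+\frac{\kappa_3^2}{72\sigma^4}H_6 .$$

By (4.2), the coefficients of $Q_\nu$ are bounded in terms of $R$ and $\nu$. Put $x_k=(k-EW)/\sigma$ and

$$\Delta_q(W)=\sup_{k\in\mathbb Z}\Big|\sigma P\{W=k\}-\frac{e^{-x_k^2/2}}{\sqrt{2\pi}}\sum_{\nu<q}\sigma^{-\nu}Q_\nu(x_k)\Big| .$$

A general $W$ may be concentrated on a sublattice. To measure this, for a prime $p$ and $1\le j<p$ put

$$W_{p,j}=\sum_m\#\big\{k\ge X_m:\ h_m(k)-h_m(k+1)\equiv j\pmod p\big\},$$

$$\tilde\sigma^2=\min_{p\le4R}\ \max_{1\le j<p}\operatorname{Var}W_{p,j}.$$

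Each $W_{p,j}$ is again a statistic satisfying (1.2).

**Theorem 3.** Let the $h_m$ be integer-valued and satisfy (1.2), and let $\sigma>0$. Then for every integer $q\ge1$,

$$\Delta_q(W)\le C_q\big(\sigma^{-q}+e^{-c\tilde\sigma^2}\big).$$

**Corollary 2.** In each statement below, $\sigma^2>0$ is the variance of the statistic concerned, and the constants depend only on $r$ and $q$.

1. For every $r\ge0$ and every scheme of Section 1, $\Delta_q(\mu_{\le r})\le C_q\sigma^{-q}$. This includes the number of empty cells.
2. For every $r\ge1$ and every scheme of Section 1,
$$\Delta_q(\mu_r)\le C_q\Big(\sigma^{-q}+\exp\big\{-c\operatorname{Var}(\mu_r+2\mu_{\le r-1})\big\}\Big).$$
3. If $r\ge2$ and $P\{m\in S_l\}\le1/3$ for all $l$ and $m$, then $\Delta_q(\mu_r)\le C_q\sigma^{-q}$.

**Proof of Theorem 3.** The assertion is trivial for $\sigma<1$, so let $\sigma\ge1$. Let $0\le\varepsilon\le1/(64R^2)$, and let $\tau$ be a sufficiently small constant multiple of $\sqrt\varepsilon$. Lemma 4, (3.3) and (4.9) give

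$$Ee^{-\varepsilon T}\le Ee^{-c\varepsilon V}\le Ee^{i\tau(W-W')}=|\varphi(\tau)|^2\le e^{-c\varepsilon\sigma^2}. \tag{5.1}$$

By (3.5),

$$|\varphi(t)|\le E\prod_{e\in F^*}|\cos(\gamma_et/2)|\le E\exp\Big\{-\frac12\sum_{e\in F^*}\sin^2(\gamma_et/2)\Big\}. \tag{5.2}$$

The $\gamma_e$ are integers of modulus at most $4R$. Put $\theta(t)=\min_{1\le j\le4R}\sin^2(jt/2)$. Then (5.1) and (5.2) yield

$$|\varphi(t)|\le e^{-c\theta(t)\sigma^2}. \tag{5.3}$$

Let $c_0<\pi$ be a constant such that (4.3) holds for $|t|\le c_0\sigma$. Consider $c_0\le|t|\le\pi$. Outside small fixed neighbourhoods of the points $2\pi a/b$, with $a$ and $b$ coprime and $2\le b\le4R$, we have $\theta(t)\ge c$.

Suppose $t$ lies in one of these neighbourhoods, and choose a prime $p$ dividing $b$. If the neighbourhoods are small enough, then $\sin^2(\gamma t/2)\ge c$ for all integers $|\gamma|\le4R$ not divisible by $p$. Choose $j$ with $\operatorname{Var}W_{p,j}\ge\tilde\sigma^2$, and apply Lemma 4 to $W_{p,j}$. The representation (3.5), and hence (5.2), holds for $W$ with this choice of $F^*$ as well.

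The coefficients of $W_{p,j}$ lie in $\{0,\pm1\}$. If the coefficient of $e=uv$ is nonzero, exactly one of $\delta_v(X_v^e)$ and $\delta_u(X_u^e)$ is congruent to $-j$ modulo $p$. So $p$ does not divide the coefficient $\gamma_e$ of $W$. Therefore (5.1), applied to $W_{p,j}$, gives $|\varphi(t)|\le e^{-c\tilde\sigma^2}$.

We have shown that $|\varphi(t)|\le e^{-c\min(\sigma^2,\tilde\sigma^2)}$ for $c_0\le|t|\le\pi$. Take the geometric mean of this bound and (5.3). Since $\int_{-\pi}^{\pi}e^{-c\theta(t)\sigma^2}dt\le C/\sigma$, we obtain

$$\sigma\int_{c_0\le|t|\le\pi}|\varphi(t)|\,dt\le Ce^{-c\min(\sigma^2,\tilde\sigma^2)}. \tag{5.4}$$

Finally,

$$\sigma P\{W=k\}=\frac1{2\pi}\int_{|t|\le\pi\sigma}e^{-itx_k}\varphi(t/\sigma)\,dt .$$

Use (4.3) for $|t|\le c_0\sigma$ and (5.4) on the rest. The integral of the modulus of the approximating function over $|t|>c_0\sigma$ is at most $C_qe^{-c\sigma^2}$. Its inverse Fourier transform is the sum in the definition of $\Delta_q$. Theorem 3 follows. ∎

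**Proof of Corollary 2.** For $W=\mu_{\le r}$ we have $W_{p,1}=W$ for every $p$. This gives statement 1.

For $W=\mu_r$ we have $W_{2,1}=\mu_r+2\mu_{\le r-1}$. For odd $p$ we have $W=W_{p,1}-W_{p,p-1}$, so one of these two variances is at least $\sigma^2/4$. This gives statement 2.

By (3.1), $\operatorname{Var}\mu_r\le C\,E\mu_r$. So statement 3 follows once we show that $\operatorname{Var}W_{2,1}\ge c\,E\mu_r$.

Put $p_{lm}=P\{m\in S_l\}$, and omit the entries with $p_{lm}=0$. Let $\chi_{lm}$ be the standardized $\eta_{lm}$, and put $\rho_l(m,n)=E\chi_{lm}\chi_{ln}$. For $n\ne m$, the covariance of $\eta_{lm}$ and $\eta_{ln}$ lies in $[-p_{lm}p_{ln},0]$. These covariances sum over $n\neq m$ to $-p_{lm}(1-p_{lm})$. Therefore

$$\sum_{n\ne m}\rho_l(m,n)^2\le\max_n\frac{p_{lm}}{1-p_{ln}}\le\frac12. \tag{5.5}$$

Write $W_{2,1}=\sum_mh(X_m)$, and expand $h(X_m)=\sum_A\hat h_m(A)\prod_{l\in A}\chi_{lm}$ over sets $A$ of rows. Then

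$$\operatorname{Var}W_{2,1}=\sum_{A\ne\emptyset}\ \sum_{m,n}\hat h_m(A)\hat h_n(A)\prod_{l\in A}\rho_l(m,n).$$

Every inner sum is nonnegative. For $|A|\ge2$, (5.5) and the Cauchy–Schwarz inequality bound the absolute off-diagonal row sums of its matrix by $1/2$. Thus

$$\operatorname{Var}W_{2,1}\ge\frac12\sum_mEU_m^2,$$

where $U_m$ is the part of $h(X_m)$ of order at least two.

Take two independent copies of column $m$. Let them have $a$ common ones and differ in $d$ positions. When $d\ge2$, let $X^-$ be the count in the first copy without the first two differing positions. Exchanging the copies at either of these positions preserves their joint law. The alternating sum of the four resulting values of $U_m$ is, up to sign, $h(X^-)-2h(X^-+1)+h(X^-+2)$. This has modulus one when $X^-\in\{r-2,r\}$. For $k\in\{r-2,r\}$ it follows that

$$16\,EU_m^2\ge P\{d\ge2,\ X^-=k\}\ge c\,P\{X_m\le k\}\,P\{X_m\ge k+2\}.$$

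For the last inequality, condition on $a$ and $d$. The event $\{X_m\le k,\ X_m'\ge k+2\}$ requires $0\le k-a\le d-2$, and in this range $\sum_{i\le k-a}\binom di\le C\binom{d-2}{k-a}$.

If $EX_m\le8R$, then $P\{X_m=0\}\ge e^{-16R}$, and we take $k=r-2$. Otherwise $P\{X_m\ge r+2\}\ge1/2$, and we take $k=r$. In both cases $EU_m^2\ge cP\{X_m=r\}$. Summing over $m$ completes the proof. ∎

**Remark 1.** The parity term in statement 2 cannot be dropped. Group the cells in pairs, and let $2r$ particles choose at random within each pair. Then $\mu_r$ is always even, while its variance is proportional to $N$.

**Remark 2.** The constants in Theorem 3 must depend on $R$. Let each of $2n$ particles choose with equal probabilities between a private cell and a common cell $0$. Let $W$ be the number of empty private cells plus $\mathbb 1\{X_0>n\}-1$. This statistic satisfies (1.2) with $R=n+1$, and both $\sigma^2$ and $\tilde\sigma^2$ are of order $n$. Yet $W$ never takes the value $n$.

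**Remark 3.** The results extend to countably many cells with summable weights, with each summand $h_m(X_m)$ replaced by $h_m(X_m)-h_m(0)$, and likewise in $W_{p,j}$. The truncated schemes converge in total variation, the statistics are bounded by $2R\sum_ln_l$, and no constant depends on $N$. In particular, statement 1 of Corollary 2 extends the local limit theorem of Hwang and Janson (2008) to an expansion of any length.

**References.**

1. Barbour A.D., 2009. Univariate approximations in the infinite occupancy scheme. ALEA, 6, p. 415-433.
2. Barbour A.D. and Gnedin A.V., 2009. Small counts in the infinite occupancy scheme. Electron. J. Probab., 14, p. 365-384.
3. Barvinok A., 2016. Combinatorics and Complexity of Partition Functions. Springer, Cham.
4. Choe Y.-B., Oxley J.G., Sokal A.D. and Wagner D.G., 2004. Homogeneous multivariate polynomials with the half-plane property. Adv. Appl. Math., 32, p. 88-187.
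5. D'yakonova E.E. and Mikhailov V.G., 1991. Sufficient conditions for asymptotic normality of decomposable statistics in an inhomogeneous allocation scheme. Diskr. Mat., 3, no. 1, p. 145-154.
6. Efron B., 1965. Increasing properties of Pólya frequency functions. Ann. Math. Statist., 36, p. 272-279.
7. Finner H., 1992. A generalization of Hölder's inequality and some probability inequalities. Ann. Probab., 20, p. 1893-1901.
8. Ghosh S. and Goldstein L., 2011. Concentration of measures via size-biased couplings. Probab. Theory Related Fields, 149, p. 271-278.
9. Hwang H.-K. and Janson S., 2008. Local limit theorems for finite and infinite urn models. Ann. Probab., 36, p. 992-1022.
10. Joag-Dev K. and Proschan F., 1983. Negative association of random variables with applications. Ann. Statist., 11, p. 286-295.
11. Kolchin V.F., Sevastyanov B.A. and Chistyakov V.P., 1978. Random Allocations. Winston, Washington.
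12. Kotecký R. and Preiss D., 1986. Cluster expansion for abstract polymer models. Comm. Math. Phys., 103, p. 491-498.
13. Lebowitz J.L., Pittel B., Ruelle D. and Speer E.R., 2016. Central limit theorems, Lee-Yang zeros, and graph-counting polynomials. J. Combin. Theory Ser. A, 141, p. 147-183.
14. Lieb E.H. and Sokal A.D., 1981. A general Lee-Yang theorem for one-component and multicomponent ferromagnets. Comm. Math. Phys., 80, p. 153-179.
15. McDiarmid C., 1989. On the method of bounded differences. In Surveys in Combinatorics, p. 148-188. Cambridge University Press.
16. Michelen M. and Sahasrabudhe J., 2019. Central limit theorems and the geometry of polynomials. arXiv:1908.09020.
17. Mikhailov V.G., 1989. Asymptotic normality of symmetric decomposable statistics in an inhomogeneous scheme. Diskr. Mat., 1, no. 2, p. 15-27.
18. Mirakhmedov Sh.A., 1990. Randomized decomposable statistics in a scheme of independent allocation of particles into cells. Diskr. Mat., 2, no. 2, p. 97-111.
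19. Mirakhmedov Sh.M., Jammalamadaka S.R. and Mohamed I.B., 2014. On Edgeworth expansions in generalized urn models. J. Theoret. Probab., 27, p. 725-753.
20. Mirakhmedov S.Sh. and Mirakhmedov Sh.M., 2009. On asymptotic expansion in the random allocation of particles by sets. arXiv preprint, May 2009.
21. Vatutin V.A. and Mikhailov V.G., 1982. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. Theory Probab. Appl., 27, p. 734-743.
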